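# An $\eta^{2k+1}$ Accuracy Barrier for Meta Stackelberg Learning with Smooth $k$-Gradient Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-Stackelberg defense for federated learning commits to a meta policy and to a mapping that adapts this policy to the attack it meets. The convergence guarantee of Pan et al. (2023) fixes the mapping to a gradient step of size $\eta$ and assumes a Polyak–Łojasiewicz (PL) condition *after* adaptation. We assume instead that the attacker's problem is PL *before* adaptation, and ask what accuracy the best mapping allows. We study smooth zero-sum games on compact convex policy sets, small $\eta$, and rules that combine $k$ exact gradients with smooth, rotation-invariant, possibly random coefficients. For every such rule whose first-order gain varies with the gradient norm, finding a first-order equilibrium to accuracy $c\eta^{2k+1}$ takes $e^{\Omega(d)}$ queries in dimension $d$, even with derivatives of all orders. The exponent is optimal when the defender's gradient against each attack type is bounded away from zero: under a normalized rule, $O(\varepsilon^{-2}\log\varepsilon^{-1})$ gradients suffice for every $\varepsilon\ge C\eta^{2k+1}$. Without this last condition, a randomized rule reaches accuracy $C\eta^{k+1}$.

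## 1 Introduction

A federated learning (FL) server must defend against poisoning attacks whose type it does not know. Pan et al. (2023) model this situation as a Bayesian Stackelberg Markov game (BSMG). Their defender commits to a meta policy $\theta$ and an adaptation mapping $\Psi$, and each attack type responds to both. Their Theorem 4.7 states that meta-Stackelberg learning finds an $\varepsilon$-meta first-order Stackelberg equilibrium (meta-FOSE) in $O(\varepsilon^{-2})$ outer iterations.

This result invites two improvements. First, its PL assumption concerns the adapted utilities, so it restricts the game and the defender's design together. A condition on the game alone would be preferable. Second, the equilibrium concept lets the defender choose $\Psi$, whereas the analysis covers one gradient step. We determine how far the freedom to choose $\Psi$ can compensate for moving the PL condition to the underlying game.

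Our answer rests on three observations. First, a PL attacker may have a continuum of equally good attacks. Adaptation can break these ties, and the tie-breaking term can encode a hard min-max problem. Second, an idealized defender who moves to the best policy within distance $\eta$ creates no such difficulty, and $k$ normalized gradients reproduce its utility up to $O(\eta^{2k+1})$. Third, rotation invariance forces any rule that preserves ties to react to curvature that $k$ gradients cannot reach. The resulting error is of order $\eta^{2k+1}$.

**Our contributions** are listed below. They concern smooth zero-sum games with a PL attacker, compact convex policy sets, exact gradients and small $\eta$. Earlier work is discussed in Appendix D.

- We assign an *order* $p$ to each smooth, rotation-invariant adaptation rule. A rule that uses $k$ gradients, and whose first-order gain varies with the gradient norm, has $p\le 2k+1$ (Theorem 4.2).
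- For a rule of order $p$, accuracy $c\eta^p$ requires exponentially many queries (Theorem 4.4). Plain gradient ascent has $p\le2$ for every fixed number of steps.
- A first-order algorithm attains accuracy $C\eta^{2k+1}$ for a normalized rule when the defender's gradients are bounded away from zero. It attains $C\eta^{k+1}$ for a randomized rule without that condition (Theorem 4.6).

## 2 Model Formulation

### 2.1 Strictly Competitive Game Model

**Players and utilities.** The defender chooses $\theta\in\Theta$. The attacker has a type $\xi$ in a finite set $\Xi$, drawn with probability $Q_\xi>0$, and chooses $\phi_\xi\in\Phi$. Under strict competitiveness (Pan et al., Assumption 4.3), the utilities are decreasing affine functions of each other. We normalize them so that the defender maximizes $J_\xi(\theta,\phi)$ and the attacker minimizes it. Any such family arises from a one-round BSMG with deterministic policies and type-tagged attack actions.

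Fix $\ell\ge1$ and $\mu\in(0,1]$. Let $\Theta^+$ be the closed $1/\ell$-neighborhood of $\Theta$, which will contain all adapted policies. Norms are Euclidean or operator norms unless marked.

**Assumption 2.1 (Regularity).** The sets $\Theta,\Phi$ are compact and convex, with diameter at most $\ell$. Each $J_\xi$ is $C^3$ near $\Theta^+\times\Phi$, and its derivatives of orders one to three are bounded by $\ell$ on that set.

**Assumption 2.2 (PL before adaptation).** On $\Theta^+\times\Phi$,
$$\mathcal R_\xi(\theta,\phi):=2\ell\max_{\phi'\in\Phi}\Big\{\langle\nabla_\phi J_\xi,\phi-\phi'\rangle-\tfrac\ell2\|\phi-\phi'\|^2\Big\}\ \ge\ 2\mu\Big(J_\xi(\theta,\phi)-\min_{\phi'\in\Phi}J_\xi(\theta,\phi')\Big).$$

This is the constrained PL condition of Karimi et al. (2016). Without constraints, $\mathcal R_\xi$ would equal $\|\nabla_\phi J_\xi\|^2$.

**Assumption 2.3 (Room to adapt).** On $\Theta^+\times\Phi$, $\|\nabla_\theta J_\xi\|\ge1/\ell$ for each $\xi$.

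The gradients of different types may still cancel on average, as they do in our hard games.

### 2.2 Adaptation Rules

**Definition 2.4 ($k$-gradient rule).** Given a utility $F$ and a policy $\theta_1=\theta$, the rule draws a seed $\upsilon$ from a fixed distribution on a finite-dimensional unit cube and computes
$$g_i=\nabla F(\theta_i),\qquad \theta_{i+1}=\theta+\eta\sum_{j\le i}a_{ij}g_j\quad(1\le i\le k),\qquad \Psi=\theta_{k+1}.$$
Each $a_{ij}$ is a function of $\eta$, $\upsilon$ and the Gram matrix of $g_1,\dots,g_i$. It is the same in every dimension and is $C^\infty$ wherever that matrix has positive diagonal.

When $\nabla F(\theta)\neq0$, Taylor expansion gives
$$\mathbb E F(\Psi)=F(\theta)+\eta\,\kappa(\|\nabla F(\theta)\|)+O(\eta^2)\tag{1}$$
for a smooth function $\kappa$ on $(0,\infty)$, the *first-order gain*. We call the rule **responsive** if $\kappa$ is not constant. Some condition of this kind is needed to exclude the rule that never moves.

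The definition covers momentum and extragradient methods, as well as these three responsive rules:
$$\theta_{i+1}=\theta_i+\eta g_i,\tag{G}$$
$$\theta_{i+1}=\theta+\eta\, g_i/\|g_i\|,\tag{N}$$
$$\theta_{i+1}=\theta+2\eta\upsilon\, g_i,\qquad \upsilon\sim\mathrm{Unif}[0,1].\tag{R}$$
Rule (G) is the adaptation of Pan et al. with exact gradients. Rules (N) and (R) restart from $\theta$ after each gradient evaluation.

## 3 Meta-Stackelberg Equilibrium

Apply a rule to $J_\xi(\cdot,\phi)$ and let $\mathcal L_\xi(\theta,\phi)=\mathbb E J_\xi(\Psi,\phi)$ be the adapted utility.

**Definition 3.1 ($\varepsilon$-meta-FOSE).** A feasible profile $(\theta,\{\phi_\xi\})$ is an $\varepsilon$-meta-FOSE if
$$\Big\langle\sum_\xi Q_\xi\nabla_\theta\mathcal L_\xi(\theta,\phi_\xi),\theta'-\theta\Big\rangle\le\varepsilon,\qquad \langle\nabla_\phi\mathcal L_\xi(\theta,\phi_\xi),\phi_\xi-\phi'\rangle\le\varepsilon$$
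for all $\xi$ and all feasible $\theta',\phi'$ within distance one of $\theta,\phi_\xi$, respectively.

This is Definition 4.1 of Pan et al., with the defender's condition averaged over types as in their existence proof. Brouwer's theorem gives a $0$-meta-FOSE whenever the $\mathcal L_\xi$ are $C^1$, so our hard games all have solutions.

A **local query** at any point returns the germs of the $J_\xi$ there, and hence all their derivatives. Algorithms may be randomized and may perform unlimited computation between queries.

## 4 Meta-Stackelberg Learning

This section states the results. All proofs are in Appendix C.

### 4.1 The Order of an Adaptation Rule

Write $L[F]=\mathbb EF(\Psi)$ when the rule starts at $\theta=0$. For $V,P\in C^\infty(\mathbb R^D)$ with $\nabla V(0)\ne0$, consider the test game
$$V(s)+\tfrac12(y-P(s))^2,$$
where the defender chooses $s$ and the attacker chooses a scalar $y$. Before adaptation, the attacker's optimal value is $V(s)$ for every $P$. Thus different choices of $P$ are tied.

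The function $y\mapsto L[V+\frac12(y-P)^2]$ equals $V(0)+\frac12(y-P(0))^2$ at $\eta=0$. For small $\eta$ it has a unique minimizer near $P(0)$, by the implicit function theorem. Let $U[V,P](\eta)$ be the value there, and let $U_j[V,P]$ be its $j$-th Taylor coefficient in $\eta$.

**Definition 4.1 (Order).** The order of a rule is the least $p$ such that $U_p[V,P]\ne U_p[V,0]$ for some $D,V,P$. It is infinite if there is no such $p$.

Since $U_0=V(0)$, the order is at least one.

**Theorem 4.2 (Order barrier).** *Every responsive $k$-gradient rule has order at most $2k+1$. Rule (G) has order at most $2$ for every $k$.*

### 4.2 Exponential Query Complexity

To turn broken ties into hardness, we need a min-max problem whose accuracy and derivative bounds do not depend on the dimension.

**Lemma 4.3.** *There are absolute constants $\varepsilon_0\in(0,1)$, $c_1>0$ and $C_0,C_1,\dots$ with the following property. For all large $n$ there is a distribution over functions*
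$$f(x,z)=\tfrac12\|z\|^2-\tfrac12\|x\|^2+h(x,z),\qquad (x,z)\in\mathbb R^{5n}\times\mathbb R^{4n},$$
*with $h\in C^\infty$ and $\|\nabla^jh\|\le C_j$ for all $j\ge0$, under which any algorithm making at most $e^{c_1n}$ local queries outputs a point with $\|\nabla f\|\le\varepsilon_0$ with probability at most $e^{-c_1n}$.*

**Theorem 4.4 (Lower bound).** *Fix a $k$-gradient rule of finite order $p$. There are constants $\ell,c,\eta_0>0$, depending only on the rule, and for all large $n$ a distribution over two-type games of dimension $d=9n+O(1)$, such that:*

1. *Each game satisfies Assumptions 2.1–2.3 with $\mu=1$.*
2. *For every $0<\eta\le\eta_0$, any algorithm making at most $e^{c_1n}$ local queries finds a $c\eta^p$-meta-FOSE with probability at most $e^{-c_1n}$.*

*In particular, accuracy $c\eta^{2k+1}$ requires $e^{\Omega(d)}$ queries for every responsive $k$-gradient rule.*

The hard games do not depend on $\eta$. Without adaptation, the origin is a Bayesian Stackelberg equilibrium of every one of them.

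### 4.3 Matching Iteration Complexity

For rules (N) and (R), respectively, define
$$\mathcal T(o)=\eta\,\frac{\nabla_\theta J_\xi(\theta+o,\phi)}{\|\nabla_\theta J_\xi(\theta+o,\phi)\|},\qquad \mathcal T(o)=2\eta\,\nabla_\theta J_\xi(\theta+o,\phi).$$

**Lemma 4.5.** *Suppose Assumption 2.1 holds, together with Assumption 2.3 for (N). For small $\eta$, the map $\mathcal T$ is a $\frac12$-contraction of the ball $\|o\|\le1/\ell$. Its fixed point $o^*$ satisfies*
$$\|\nabla\mathcal L_\xi(\theta,\phi)-(\nabla J_\xi)(\theta+o^*,\phi)\|=\begin{cases}O(\eta^{2k+1})&\text{for (N)},\\ O(\eta^{k+1})&\text{for (R)},\end{cases}$$
*with constants depending only on $\ell$ and $k$.*

Algorithm 1 in Appendix B therefore treats the offsets $o_\xi$ as additional defender variables in the unadapted game, where the PL condition is available.

**Theorem 4.6 (Upper bound).** *Under Assumptions 2.1 and 2.2, there are $C,\eta_0>0$, depending only on $\ell$ and $k$, such that the following holds for $0<\eta\le\eta_0$ and $\varepsilon<1/2$. Algorithm 1 finds an $\varepsilon$-meta-FOSE using $O(\varepsilon^{-2}\log\varepsilon^{-1})$ gradients of each $J_\xi$ in either of these cases:*

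1. *The rule is (N), Assumption 2.3 holds, and $\varepsilon\ge C\eta^{2k+1}$.*
2. *The rule is (R) and $\varepsilon\ge C\eta^{k+1}$.*

*The constant in the gradient count depends on $\ell,\mu$ and $Q$.*

Under Assumptions 2.1–2.3, the best exponent among responsive $k$-gradient rules is thus exactly $2k+1$. For (N), a constant-factor change in accuracy separates a dimension-free query bound from an exponential one.

## 5 Conclusion and Future Work

The adaptation mapping determines how accurately a meta-Stackelberg defense can be pre-trained. Under our assumptions, each additional gradient buys two powers of $\eta$ when used as in (N), and no responsive rule in our class has a better exponent. Additional steps of plain gradient ascent leave the exponent at most two. Without Assumption 2.3, we only place the optimal exponent between $k+1$ and $2k+1$. Closing this gap and treating sampled gradients remain open.

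## A Limitations

**Scope of the game.** We take $\Phi$ compact, as in the existence theorem of Pan et al. Their convergence theorem has an unconstrained attacker and assumes PL after adaptation, so Theorem 4.4 does not contradict it. Our hard games are worst-case constructions and are not derived from a particular FL workload.

**Scope of the rules.** Definition 2.4 excludes coordinate-wise preconditioning, projections and sampling noise in the gradients. We keep $k$ fixed and do not optimize the constants.

## B Algorithms

Let $\Omega(o)$ be the convex indicator of $\{\|o\|\le\eta\}$ for (N), and $\|o\|^2/(4\eta)$ for (R). With $c_2>0$ a small constant depending on $\ell$, set
$$\alpha=\frac{\mu}{6\ell^2},\qquad \varepsilon_1=c_2\varepsilon\min_\xi\sqrt{Q_\xi},\qquad \nu^2=\frac{\mu\alpha\varepsilon_1^2}{4}.$$

**Algorithm 1 (Meta-Stackelberg learning with offsets).** Start from any feasible $\theta,\{\phi_\xi\}$ and from $o_\xi=0$. Repeat:

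1. For each $\xi$, run projected gradient descent with step $1/\ell$ on $J_\xi(\theta+o_\xi,\cdot)$ until $\mathcal R_\xi(\theta+o_\xi,\phi_\xi)\le\nu^2$.
2. Evaluate $g_\xi=\nabla_\theta J_\xi(\theta+o_\xi,\phi_\xi)$ and $\bar g=\sum_\xi Q_\xi g_\xi$.
3. Set $\theta^+=\mathrm{Proj}_\Theta(\theta+\alpha\bar g)$ and $o_\xi^+=\mathrm{prox}_{\alpha\Omega}(o_\xi+\alpha g_\xi)$.
4. Let $S=\|\theta^+-\theta\|^2+\sum_\xi Q_\xi\|o_\xi^+-o_\xi\|^2$. If $S\le\alpha^2\varepsilon_1^2$, return $(\theta,\{\phi_\xi\})$. Otherwise replace $(\theta,o)$ by $(\theta^+,o^+)$.

## C Theoretical Results

### C.1 The Order Barrier

**Proof of Theorem 4.2.**

*Step 1: linear response.* Let $F_t$ be a smooth family with $F_0=V$ and $\partial_tF_t|_{t=0}=W$. The rule evaluates $k$ gradients, and $L$ evaluates one function value. The chain rule therefore gives
$$\frac{d}{dt}L[F_t]\Big|_{t=0}=\Lambda(W):=\mathbb E\Big[W(\Psi)+\sum_{i=1}^k\langle\alpha_i,\nabla W(\theta_i)\rangle\Big].\tag{2}$$
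Here $\theta_i,\Psi$ are the iterates for $V$, and the vectors $\alpha_i$ do not depend on $W$. The functional $\Lambda$ is linear and $\Lambda(1)=1$. Define its mean and covariance by
$$m=\Lambda(s),\qquad\Sigma=\Lambda(ss^\top)-mm^\top.$$
Both are smooth in $\eta$. The matrix $\Sigma$ is symmetric but may be indefinite.

Take $P(s)=\langle b,s\rangle$. Adding a constant to $F$ adds the same constant to $L[F]$. Hence
$$L\big[V+\tfrac12(y-\beta P)^2\big]=L[V]+\tfrac12y^2-y\beta\Lambda(P)+\tfrac12\beta^2\Lambda(P^2)+O\big((|y|+|\beta|)^4\big).$$
Minimizing over $y$ near zero yields
$$\partial_\beta^2\,U[V,\beta P]\big|_{\beta=0}=\Lambda(P^2)-\Lambda(P)^2=b^\top\Sigma b.$$
The function $U[V,\beta P](\eta)$ is jointly smooth in $(\beta,\eta)$. If the order exceeds $j$, its Taylor coefficients in $\eta$ up to degree $j$ do not depend on $\beta$. Since $b$ is arbitrary,
$$\text{order}>j\quad\Longrightarrow\quad\Sigma=O(\eta^{j+1})\ \text{ for every admissible }V.\tag{3}$$

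*Step 2: a direction the rule cannot reach.* Choose $\gamma>0$ with $\kappa'(\gamma)\ne0$. On $\mathbb R^{k+1}$ let
$$V(s)=\gamma s_1+\sum_{j=1}^k s_js_{j+1},\qquad\nabla V(s)=\gamma\mathbf e_1+Hs,$$
where $H$ is the adjacency matrix of a path. By induction, $\theta_i$ is supported on the first $i-1$ coordinates. So $W=s_ks_{k+1}$ vanishes at $\Psi$, and its gradient vanishes at $\theta_1,\dots,\theta_k$. By (2), $\Lambda(W)=0$, which means
$$\Sigma_{k,k+1}=-m_km_{k+1}.\tag{4}$$

*Step 3: rotation invariance.* Suppose the order exceeds $2k+1$. Then $\Sigma=O(\eta^{2k+2})$ by (3). Consequently $\Lambda(W)=W(m)+O(\eta^{2k+2})$ for each fixed quadratic polynomial $W$.

Definition 2.4 gives $L[V\circ R]=L[V]$ for every orthogonal $R$. Differentiating along rotations in the $(1,j)$ plane gives $\Lambda(s_j\partial_1V-s_1\partial_jV)=0$. The argument of $\Lambda$ is quadratic, so
$$m_j\,\partial_1V(m)=m_1\,\partial_jV(m)+O(\eta^{2k+2}).$$

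Differentiating (1) under linear perturbations of $V$ gives $m=\eta\kappa'(\gamma)\mathbf e_1+O(\eta^2)$. Thus $\lambda:=m_1/\partial_1V(m)$ satisfies $|\lambda|\asymp\eta$, and
$$m=\lambda(\gamma\mathbf e_1+Hm)+O(\eta^{2k+2}).$$
Expanding $(I-\lambda H)^{-1}$ shows that $m_j=\gamma\lambda^j+O(\eta^{j+1})$ for $j\le k+1$. Now (4) gives $|\Sigma_{k,k+1}|\asymp\eta^{2k+1}$, a contradiction.

*Step 4: rule (G).* Take $V(s)=s$ on $\mathbb R$. Then $\theta_i=(i-1)\eta$, $\alpha_i=\eta$ and $\Psi=k\eta$. We obtain $m=2k\eta$ and $\Lambda(s^2)=(2k^2-k)\eta^2$, so $\Sigma=-k(2k+1)\eta^2$. By (3), the order is at most two. ∎

### C.2 A Hard Saddle Problem

We prove Lemma 4.3, with notation local to this subsection. The construction hides a long chain of vectors and forces every approximate critical point to reveal its end.

**The hidden chain.** Set $\delta=1/100$ and $T=\lfloor e^{n/50000}\rfloor$. Draw independent uniform unit vectors $e_1,\dots,e_T\in\mathbb R^n$. We use the spherical cap bound
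$$\Pr(\langle e_j,u\rangle\ge t)\le e^{-nt^2/2}$$
for a fixed unit vector $u$ and $0\le t<1$ (Ball, 1997). It shows that the event $\mathcal G$ that $|\langle e_i,e_j\rangle|\le1/100$ for all $i\ne j$ has probability $1-o(1)$. Our distribution is conditioned on $\mathcal G$.

Write $E\lambda=\sum_j\lambda_je_j$. On $\mathcal G$, vectors with at most four nonzero entries satisfy
$$\|\lambda\|_1/3\le\|E\lambda\|\le\|\lambda\|_1.$$

Let $K$ consist of the nonnegative vectors in $\mathbb R^T$ supported within two consecutive indices. For nonzero $\lambda\in K$, define its mass, position and shifted position by
$$m(\lambda)=\|\lambda\|_1,\qquad\pi(\lambda)=\sum_jj\lambda_j/m(\lambda),\qquad\iota(\lambda)=\pi(\lambda)+m(\lambda)-3.$$
The *label* of $\lambda$ is $\lfloor\iota(\lambda)\rfloor$ clipped to $[1,T]$. The zero vector has label $1$. For $\lambda,\lambda'\in K$,
$$m(\lambda)\ge1,\quad\|\lambda-\lambda'\|_1\le24\delta\quad\Longrightarrow\quad|\iota(\lambda)-\iota(\lambda')|<1.\tag{5}$$
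Indeed, the supports must intersect, so $|j-\pi(\lambda')|\le2$ on their union. Also
$$\pi(\lambda)-\pi(\lambda')=\sum_j(j-\pi(\lambda'))(\lambda_j-\lambda_j')/m(\lambda).$$
Thus $\iota$ changes by at most $3\|\lambda-\lambda'\|_1<1$.

Let $\mathcal P$ contain the vectors in $K\cap(\delta\mathbb Z)^T$ of mass at most $6$ that have either mass at least $1$ or label $1$. Let $\mathcal P_q$ contain those with label $q$. Their supports lie in $[q-4,q+4]$, so $|\mathcal P_q|=O(1)$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $a\in\mathbb R^n$ define
$$A_q(a)=1-\prod_{p\in\mathcal P_q}\Big(1-\zeta\big(\|a-Ep\|^2/(4\delta^2)\big)\Big),$$
$$I(a)=\{q:\ \|a-Ep\|\le4\delta\text{ for some }p\in\mathcal P_q\}.$$
Then $A_q=1$ within distance $2\delta$ of $E\mathcal P_q$. If $q\notin I(a)$, then $A_q$ vanishes near $a$.

**Lemma C.1.** *On $\mathcal G$:*

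1. *$I(a)$ lies within two consecutive indices and is empty if $\|a\|>7$.*
2. *If $q\in I(a)$ and $q\ge2$, then $\langle e_j,a\rangle\ge\|a\|/20>0$ for some $j\ge q-4$.*
3. *Suppose $T\notin I(a)$. If $\lambda\ge0$ is supported on $I(a)$ and $\lambda_q\ge7$ whenever $A_q(a)=1$, then $\|a-E\lambda\|>\delta$.*

*Proof.* (1) Two points $p,p'\in\mathcal P$ whose images are within $4\delta$ of $a$ satisfy $\|p-p'\|_1\le24\delta$. Either both have label $1$ or (5) applies. The second claim follows from $\|Ep\|\le6$.

(2) Take $p\in\mathcal P_q$ with $\|a-Ep\|\le4\delta$, and let $j$ index its largest entry. Then $\langle e_j,a\rangle\ge0.49-4\delta>7/20$.

(3) Suppose $\|a-E\lambda\|\le\delta$. Round each entry of $\lambda\in K$ to the nearest multiple of $\delta$, obtaining $\tilde\lambda$. Then $\|\lambda-\tilde\lambda\|_1\le\delta$ and $\|a-E\tilde\lambda\|\le2\delta$.

We claim $\tilde\lambda\in\mathcal P$. This is immediate if $\tilde\lambda$ is supported within $\{1\}$ and has mass below one. Otherwise, let $q\in I(a)$ be the largest index in its support. Choose $p\in\mathcal P_q$ with $\|a-Ep\|\le4\delta$, so that $\|p-\tilde\lambda\|_1\le18\delta$. One of the two has mass at least one: $p$ if $q\ge2$, and $\tilde\lambda$ if $q=1$. So (5) applies.

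We have $\pi(\tilde\lambda)\in(q-1,q]$. Since $q<T$, we have $\iota(p)<q+1$, and therefore $m(\tilde\lambda)<6$. If $q\ge2$, then $\iota(p)\ge q$ gives $m(\tilde\lambda)>2$. This proves the claim.

Hence $A_{q'}(a)=1$ for the label $q'$ of $\tilde\lambda$. This forces $7\le\lambda_{q'}\le6+\delta$, a contradiction. ∎

Set $\Gamma(a)=7\sum_qA_q(a)e_q$. Lemma C.1 gives $\|\Gamma\|\le14$, shows that $\Gamma$ vanishes outside the ball of radius $7$, and yields
$$\|a-\Gamma(a)\|>\delta\quad\text{unless }T\in I(a).\tag{6}$$

**A periodic gadget.** Fix $N\ge4$ and choose smooth $12$-periodic functions $\chi,M$ as follows.

- The function $\chi$ takes values in $[0,1]$, equals $1$ on $[-4,4]$, equals $0$ on $[5,7]$, and has $|\chi'|\le2$.
- The function $M$ is nondecreasing on $[-5,5]$. It equals $t$ on $[-3,3]$, $-N$ on $[-5,-4]$, and $N$ on $[4,5]$.

For $u,v\in\mathbb R^n$ put
$$\psi(u)=\zeta(\|u\|^2)u,\qquad y=v-M(t)u,\qquad G(t,u,v)=-\chi(t)\langle\psi(u),\Gamma(y)\rangle.$$
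Note that $|G|\le28$ for every $N$.

**Lemma C.2.** *There are an absolute constant $C$ and a number $\epsilon_N>0$ depending only on $N$ with the following property. Let $A\in[0,1]$, and suppose the $(u,v)$-gradient of $\langle u,v\rangle+AG$ has norm at most $\epsilon_N$. Then $A\partial_tG\ge-C/N$. If also $A=1$, $t\in[-3,3]+12\mathbb Z$ and $T\notin I(y)$, then $\partial_tG\ge\delta^2/300$.*

*Proof.* Denote the two partial gradients by $r_u,r_v$. Direct differentiation gives
$$r_v=u-A\chi\,D\Gamma(y)^\top\psi(u),$$
$$r_u=y+2Mu-A\chi\,D\psi(u)^\top\Gamma(y)-Mr_v,\tag{7}$$
$$A\partial_tG=-A\chi'\langle\psi(u),\Gamma(y)\rangle+M'\langle u-r_v,u\rangle.\tag{8}$$
Also $\langle u-r_v,u\rangle\ge(\|u\|^2-\epsilon_N^2)/2$. There are three cases within a period.

- On $[-4,4]$, we have $\chi'=0$ and $M'\ge0$. So (8) is at least $-1/N$ for small $\epsilon_N$.
- On $[5,7]$, we have $\partial_tG=0$.
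- If $4\le|t|\le5$, then $M'=0$ and $|M|=N$. Either $\Gamma(y)=0$, or $\|y\|\le7$ and (7) gives $\|u\|=O(1/N)$. In both cases (8) is at least $-C/N$.

Under the additional hypotheses, $\|u\|\le\delta/12$ would imply $D\psi(u)=I$. Then (7) would give $\|y-\Gamma(y)\|\le\delta/2+4\epsilon_N\le\delta$, contrary to (6). So $\|u\|>\delta/12$, and (8) is at least $\delta^2/288-\epsilon_N^2/2\ge\delta^2/300$. ∎

**Proof of Lemma 4.3.** Use variables $a,u_{ij},v_{ij}\in\mathbb R^n$ with $i,j\in\{0,1\}$, and write $\bar q=q\bmod2$. Define
$$f_0=-\frac B2\|a\|^2+\sum_{i,j}\langle u_{ij},v_{ij}\rangle+\sum_{q=1}^T\sum_{j=0}^1A_q(a)\,G\big(\omega\langle e_q,a\rangle+6j,\ u_{\bar qj},v_{\bar qj}\big).$$
Near any point only the indices $q\in I(a)$ contribute, and their parities differ. So each pair $(u_{ij},v_{ij})$ occurs in at most one active gadget. Moreover,
$$\nabla_af_0=-Ba+R+\omega\sum_{q\in I(a)}F_qe_q,\qquad F_q=\sum_jA_q\,\partial_tG.$$
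Here $R$ collects the terms containing $\nabla A_q$. Its norm is at most an absolute constant $C'$, independent of $B,\omega,N$.

Choose $B=\max\{1,4C'/\delta\}$ and $\omega=2800B/\delta^2$. Then choose $N$ so that $C/N\le\delta^2/1200$ and $4C\omega/(BN)\le\delta/4$.

*Critical points reveal $T$.* Suppose $\|\nabla f_0\|\le\epsilon:=\min\{\epsilon_N,\delta/4\}$. Call $a$ and the at most four active gadget arguments $y$ the *probes* of this point. Suppose no probe has $T$ in its index set.

Put $\lambda_q=(\omega/B)\max\{F_q,0\}$ on $I(a)$, and zero elsewhere. Lemma C.2 gives $F_q\ge-2C/N$, so $\|a-E\lambda\|\le3\delta/4$. If $A_q(a)=1$, one of its two phases lies in $[-3,3]+12\mathbb Z$. Then $F_q\ge\delta^2/400$ and $\lambda_q\ge7$. This contradicts Lemma C.1(3).

*Form and smoothness.* Substitute $x=(\sqrt B\,a,(u-v)/\sqrt2)$ and $z=(u+v)/\sqrt2$. This puts $f_0$ in the required form, and we take $\varepsilon_0=\epsilon/\sqrt B$. Each $A_q$ involves $O(1)$ radial bumps, and at most two indices are active locally. So $A_q$ and $\Gamma$ have dimension-free derivative bounds of every order. The same holds for $G$, which vanishes for $\|u\|\ge2$, and hence for $h$.

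*Finding $T$ is hard.* Consider an oracle that, on input $a$, returns $I(a)$ and all $e_j$ with $j\le4+\max I(a)$. It returns no vectors if $I(a)$ is empty. On $\mathcal G$, five calls simulate a local query. A successful algorithm with $n_Q$ queries therefore sees the label $T$ within $n'=5(n_Q+1)$ calls.

Work with the unconditioned vectors and fix the algorithm's seed. Define a truncated run by answering call $i$ with $I(a)\cap[1,8i]$ in place of $I(a)$. Its $i$-th query $a_i$ depends only on the $e_j$ with $j\le8i-4$.

If $\mathcal G$ holds and the two runs first differ at call $i$, Lemma C.1(2) gives $\langle e_j,a_i\rangle\ge\|a_i\|/20>0$ for some $j>8i-4$. By independence and the cap bound, the total probability of this is at most $n'Te^{-n/800}$. If $8n'<T$, the truncated run never sees $T$. The success probability conditioned on $\mathcal G$ is then at most $2T^2e^{-n/800}$. The lemma follows with $c_1=10^{-5}$. ∎

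### C.3 From Broken Ties to Hard Games

**Proof of Theorem 4.4.**

*Step 1: the game.* Choose $V,P$ on $\mathbb R^D$ witnessing the order $p$. Shifting $y$, we may assume $P(0)=0$. The smooth function $\beta\mapsto U_p[V,\beta P]$ is not constant. Choose $\beta_0$ at which its derivative $c_0$ is nonzero.

Draw $f$ from Lemma 4.3. Let $X,Z$ be the centered balls of radius $C_1+2$ in its two factors. Write $\theta=(s,x)$, $\phi=(y,z)$ and $w=(x,z)$. The two types are equally likely, with
$$J_1=V(s)+\tfrac12\big(y-\beta(w)P(s)\big)^2,\qquad J_2=-V(s)-\|s\|^2,\qquad\beta(w)=\beta_0+\tau f(w).$$
The policy sets are $\Theta=\{\|s\|\le r\}\times X$ and $\Phi=[-r',r']\times Z$.

The constant $\tau$ has the sign of $c_0$ and is fixed in Step 4. For now, require $|\tau f|\le1$ within distance one of $X\times Z$. Since $\nabla V(0)\ne0$ and $P(0)=0$, we can choose $r'\le1/2$ and then $r\le1/2$, independently of $n$ and $\tau$, so that the following hold there whenever $\|s\|\le2r$ and $|y|\le r'$:
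$$|\beta(w)P(s)|\le r'/4,\qquad\|\nabla_sJ_\xi\|\ge\|\nabla V(0)\|/2.$$

Assumptions 2.1 and 2.3 now hold for a large constant $\ell\ge1/r$. For Assumption 2.2, put $\varrho=y-\beta(w)P(s)$. The feasible choice $\phi'=(y-\varrho/\ell,z)$ gives
$$\mathcal R_1\ge\varrho^2=2\big(J_1-\min_\phi J_1\big).$$
Type 2 satisfies the assumption trivially.

Below, implicit constants are independent of $n,\tau,\eta$. The rule composes boundedly many smooth maps, and for small $\eta$ its Gram matrices stay in a fixed compact set with positive diagonal. So derivatives of $\mathcal L_\xi$ of each fixed order in $(s,w,y,\tau,\eta)$ are $O(1)$. In particular, $\mathcal L_\xi-J_\xi=O(\eta)$ together with its first two policy derivatives.

*Step 2: locating $s$ and $y$.* We have $\partial_y\mathcal L_1=\varrho+O(\eta)$ and $\partial_y^2\mathcal L_1\ge1/2$. So $\mathcal L_1$ has a unique interior minimizer $y^*$ in $y$. Let $\mathcal U(s,w)$ be the minimum value. By the implicit function theorem, its derivatives, including those in $\tau$ and $\eta$, are also $O(1)$.

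Consider an $\varepsilon$-meta-FOSE with $\varepsilon=c\eta^p\le\eta$, and let $(y,z)$ be the policy of type 1. The deviation $y\mapsto y-\varrho$ gives $\varrho=O(\sqrt\eta)$, so $|y|\le r'/2$. The deviations $y\pm r'/2$ then give $\partial_y\mathcal L_1=O(\varepsilon)$. Hence $y-y^*=O(\varepsilon)$, and
$$\nabla_w\mathcal L_1=\nabla_w\mathcal U+O(\varepsilon).\tag{9}$$
The defender's averaged $s$-gradient is $-s+O(\sqrt\eta)$. Its deviation to $s=0$ gives $\|s\|=O(\sqrt\eta)$.

*Step 3: the leading term.* In the displacement variables $(s',x')$, we have $\mathcal U=U[\tilde V,\tilde P]$, where
$$\tilde V(s',x')=V(s+s'),\qquad\tilde P(s',x')=\beta(x+x',z)P(s+s').$$
Definition 4.1 ranges over all dimensions and all test games. Since $\tilde V$ does not depend on $w$, neither do the Taylor coefficients $\mathcal U_j$ with $j<p$. Therefore
$$\nabla_w\mathcal U(s,w)=\eta^p\big(\nabla_w\mathcal U_p(0,w)+O(\sqrt\eta)\big).\tag{10}$$

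We expand $\mathcal U(0,w)$ in $\tau$. At $\tau=0$ it does not depend on $w$, and all iterates lie in the plane $x'=0$. By the envelope theorem and (2), its $\tau$-derivative there is $\Lambda(W)$. Here $\Lambda$ is the linear response at $V+\frac12(y^*-\beta_0P)^2$, and
$$W(s',x')=-\big(y^*-\beta_0P(s')\big)P(s')\,f(x+x',z).$$

The functional $\Lambda$ is invariant under the reflection $x'\mapsto-x'$, so we may replace $W$ by its even part in $x'$. By (2), $\Lambda$ sees only values and gradients on the plane $x'=0$. There the even part has the same values and gradients as $(s',x')\mapsto W(s',0)$. Thus
$$\partial_\tau\mathcal U(0,w)\big|_{\tau=0}=f(w)\,\partial_\beta U[V,\beta P]\big|_{\beta=\beta_0}.$$
Taking the coefficient of $\eta^p$ gives $\nabla_w\mathcal U_p(0,w)=\tau c_0\nabla f(w)+O(\tau^2)$. With (9) and (10),
$$\frac{\nabla_w\mathcal L_1}{\tau c_0\eta^p}=\nabla f(w)+O\Big(|\tau|+\frac{\sqrt\eta+c}{|\tau|}\Big).\tag{11}$$

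*Step 4: recovering a critical point.* Choose $|\tau|$ small, and then choose $c$ and $\eta_0$ small. Since $\mathcal L_2$ does not depend on $w$, Definition 3.1 and (11) imply
$$\langle\nabla_xf,x'-x\rangle\le\varepsilon_0/2,\qquad\langle\nabla_zf,z-z'\rangle\le\varepsilon_0/2$$
for all feasible deviations $x',z'$ of length at most one.

If $\|x\|>C_1+1$, a unit move toward the origin makes the first inner product at least $\|x\|-C_1>1$, which is impossible. The same argument applies to $z$. So all unit deviations are feasible, and $\|\nabla f(w)\|\le\varepsilon_0$.

One local query to $f$ simulates a local query to the game. Lemma 4.3 completes the proof. ∎

### C.4 Non-Asymptotic Analysis

**Proof of Lemma 4.5.** Suppress $\xi$. For (N), let $F=\nabla_\theta J/\|\nabla_\theta J\|$ and $t=\eta$. For (R), let $F=\nabla_\theta J$ and $t=2\eta\upsilon$. In both cases $F$ and its first two derivatives are bounded, which gives the contraction claim.

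The rule computes $u_0=0$ and $u_{i+1}=F(\theta+tu_i,\phi)$, and returns $\theta+tu_k$. Let $u^*$ be the fixed point, and let $D$ denote differentiation in $(\theta,\phi)$. The implicit function theorem gives $Du^*=O(1)$. Subtracting the recursions and their derivatives yields
$$\|u_{i+1}-u^*\|+\|Du_{i+1}-Du^*\|\le O(\eta)\big(\|u_i-u^*\|+\|Du_i-Du^*\|\big).$$
So $\Delta=u_k-u^*$ and $D\Delta$ are both $O(\eta^k)$.

*Rule (N).* Let $\mathcal B(\theta,\phi)=J(\theta+\eta u^*,\phi)$ and $g^*=\nabla_\theta J(\theta+\eta u^*,\phi)=\|g^*\|u^*$. Both $u_k$ and $u^*$ are unit vectors, so $\langle u^*,\Delta\rangle=-\|\Delta\|^2/2$. Taylor's formula gives
$$\mathcal L-\mathcal B=\eta\,\Delta^\top\Big(-\tfrac12\|g^*\|I+\eta\int_0^1(1-\sigma)\nabla_\theta^2J(\theta+\eta u^*+\sigma\eta\Delta,\phi)\,d\sigma\Big)\Delta.$$
The matrix and its first derivative are bounded, so $\nabla(\mathcal L-\mathcal B)=O(\eta^{2k+1})$. Finally, $(Du^*)^\top u^*=0$ gives $\nabla\mathcal B=(\nabla J)(\theta+o^*,\phi)$.

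*Rule (R).* Write $p_t=\theta+tu^*$ and $\mathcal M_t=J(p_t,\phi)-\|p_t-\theta\|^2/(2t)$. This expression is stationary in $p_t$. Therefore
$$\nabla\mathcal M_t=(\nabla J)(p_t,\phi),\qquad\partial_t\mathcal M_t=\frac{\|p_t-\theta\|^2}{2t^2},\qquad\partial_t(t\mathcal M_t)=J(p_t,\phi).$$
Integrating the last identity over $[0,2\eta]$ gives $\mathbb EJ(p_t,\phi)=\mathcal M_{2\eta}$. The difference $\Psi-p_t=t\Delta$ and its derivative are $O(\eta^{k+1})$. Hence $\nabla\mathcal L=\nabla\mathcal M_{2\eta}+O(\eta^{k+1})$. ∎

**Proof of Theorem 4.6.** For (N) the offsets have norm at most $\eta$. For (R), $o_\xi^+$ is a convex combination of $o_\xi$ and $2\eta g_\xi$. So for small $\eta$ all evaluations lie in $\Theta^+\times\Phi$.

*Inner loop.* A projected gradient step decreases $J_\xi$ by at least $\mathcal R_\xi/(2\ell)$. Thus $\mathcal R_\xi$ is at most $2\ell$ times the optimality gap. By Assumption 2.2, each step contracts that gap by a factor $1-\mu/\ell$. The gap starts at most $\ell^2$, so each inner loop takes $O(\log\varepsilon^{-1})$ steps.

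*Outer loop.* We first record that
$$\mathcal R_\xi(\theta',\phi)\le2\mathcal R_\xi(\theta,\phi)+2\ell^2\|\theta'-\theta\|^2.\tag{12}$$
To see this, let $e$ be the change in $\nabla_\phi J_\xi$ and let $v=\phi-\phi'$. Use $\langle e,v\rangle\le\|e\|^2/\ell+\ell\|v\|^2/4$, and test $\mathcal R_\xi(\theta,\phi)$ with the feasible displacement $v/2$.

Let $V_\xi=\min_\phi J_\xi$, $\Delta\theta=\theta^+-\theta$, $\Delta o_\xi=o_\xi^+-o_\xi$ and $\Delta_\xi=\Delta\theta+\Delta o_\xi$. Assumption 2.2 at the new point, together with (12) and smoothness, gives
$$V_\xi(\theta^++o_\xi^+)\ge V_\xi(\theta+o_\xi)+\langle g_\xi,\Delta_\xi\rangle-\Big(\frac\ell2+\frac{\ell^2}\mu\Big)\|\Delta_\xi\|^2-\frac{\nu^2}\mu.$$
The projection gives $\langle\bar g,\Delta\theta\rangle\ge\|\Delta\theta\|^2/\alpha$. The proximal step gives $g_\xi-\Delta o_\xi/\alpha\in\partial\Omega(o_\xi^+)$, and hence
$$\langle g_\xi,\Delta o_\xi\rangle-\Omega(o_\xi^+)+\Omega(o_\xi)\ge\|\Delta o_\xi\|^2/\alpha.$$

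Also $\sum_\xi Q_\xi\|\Delta_\xi\|^2\le2S$. In each nonterminal iteration, the potential $\sum_\xi Q_\xi[V_\xi(\theta+o_\xi)-\Omega(o_\xi)]$ therefore increases by at least
$$\frac S\alpha-\frac{3\ell^2}\mu S-\frac{\nu^2}\mu=\frac S{2\alpha}-\frac{\nu^2}\mu\ge\frac{\alpha\varepsilon_1^2}4.$$
Its total increase is at most $\ell(\ell+1)$, since $V_\xi$ is $\ell$-Lipschitz and $\Omega\ge0=\Omega(0)$. So there are $O(\varepsilon^{-2})$ iterations.

*The output.* At termination, the projection inequality gives, for every feasible $\theta'$ within distance one of $\theta$,
$$\langle\bar g,\theta'-\theta\rangle\le\|\Delta\theta\|/\alpha+\ell\|\Delta\theta\|\le2\varepsilon_1.$$
For the attacker, scale a feasible deviation of length at most one by $\nu/\ell$ and insert it in $\mathcal R_\xi\le\nu^2$. This gives
$$\langle\nabla_\phi J_\xi(\theta+o_\xi,\phi_\xi),\phi_\xi-\phi'\rangle\le\nu\le\varepsilon_1.$$

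The stopping rule also gives $\|\Delta o_\xi\|/\alpha\le c_2\varepsilon$. Put $\tilde g=g_\xi-\Delta o_\xi/\alpha\in\partial\Omega(o_\xi^+)$. For (R), this means $o_\xi^+=2\eta\tilde g$. For (N), Assumption 2.3 ensures $\tilde g\ne0$ when $c_2$ is small, so $o_\xi^+=\eta\tilde g/\|\tilde g\|$. In both cases $\|o_\xi-\mathcal T(o_\xi)\|=O(c_2\varepsilon)$, and contraction gives $\|o_\xi-o_\xi^*\|=O(c_2\varepsilon)$.

By Lemma 4.5, the residuals in Definition 3.1 are at most $O(c_2\varepsilon)+O(\eta^{2k+1})$ for (N), and $O(c_2\varepsilon)+O(\eta^{k+1})$ for (R). Taking $c_2$ small and $C$ large makes them at most $\varepsilon$. ∎

## D Related Works

**Meta-Stackelberg learning and PL games.** The model and equilibrium concept are due to Pan et al. (2023) and are developed further by Li et al. (2024). Both analyses assume a Stackelberg PL condition and one-step adaptation. Algorithm 1 follows the multi-step descent-ascent scheme of Nouiehed et al. (2019). Pan and Li (2026) prove lower bounds for nonconvex-PL games without adaptation, a class that is solvable with polynomially many queries.

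**Gradient-based meta-learning.** Without a strategic attacker, Fallah et al. (2020) show that MAML reaches arbitrary accuracy given enough samples, while its first-order approximation has an error floor. That floor belongs to one algorithm, whereas our barrier applies to all algorithms with subexponentially many queries. The iteration in (N) is the generalized power method (Journée et al., 2010), and its first step is the ascent step of Foret et al. (2021). Moreau-envelope objectives for meta-learning are studied by Mishchenko et al. (2023) and Toghani et al. (2023). Our averaging identity for (R) follows from the classical formula for the time derivative of that envelope (Ambrosio et al., 2005).

**Hardness of min-max optimization.** Daskalakis et al. (2021) prove hardness under coupled constraints. Bernasconi and Castiglioni (2026) prove PPAD-hardness under product constraints, and Bernasconi et al. (2026) obtain a $2^{d^{\Omega(1)}}$ query bound at inverse-polynomial accuracy. Lemma 4.3 borrows their idea of nesting one hard fixed-point problem inside another through an inner-product gadget. The periodic gadget supplies the constant Euclidean accuracy and dimension-free derivative bounds needed to locate our threshold within a constant factor. Hidden paths come from Hirsch et al. (1989) and Rubinstein (2016), and the random-vector argument follows Carmon et al. (2020). The tridiagonal function in Theorem 4.2 is a variant of Nesterov's (2004) chain.
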